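# Worst-Case Convergence of the Approximation Procedure for the Principal Eigenvalue of Discrete $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract** On a finite path, the approximation procedure for the principal eigenvalue $\lambda_p$ of the weighted $p$-Laplacian with mixed boundary conditions converges from every positive initial function. We find the limits of this theorem for all $p>1$. Let $\delta_n$ and $\delta_n'$ be the upper and lower sequences for $1/\lambda_p$. On $N+1$ sites, the supremum of $(\lambda_p\delta_{n+1})^{1/\max\{1,p-1\}}$ over all weights and initials is $1+(1+o(1))N/n$ as $n,N\to\infty$, whereas $\delta_n'$ has no rate independent of the weights. On the half-line, with reflection at the origin and $\lambda_p>0$, we consider all positive initials with finite iterates. Then $\delta_n\to1/\lambda_p$ for all of them if and only if an explicit series converges, and $\delta_n'\to1/\lambda_p$ for all of them if and only if a strictly stronger power condition holds.

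**Keywords** Principal eigenvalue, weighted $p$-Laplacian, inverse iteration, worst initial, lower bound

**MSC** 39A12, 34L15, 60J27, 65F15

## 1 Introduction

Chen, Wang and Zhang [5], extending the linear theory of [4], gave an iteration that estimates the principal eigenvalue of the discrete weighted $p$-Laplacian from both sides. Li [12] proved that on a finite path it converges from every positive initial function. That theorem gives no rate and does not cover the half-line, and the computations in [12] show that the constant initial can be slow. We determine the worst rate, the worst initials, and the weights on the half-line for which an arbitrary initial is still allowed.

We first fix the notation. Let $E=\{k\in\mathbb Z_+:k<N+1\}$ with $1\le N\le\infty$, and let $\mu,\nu$ be positive sequences on $E$. For $p>1$ put
$$q=p-1,\qquad \kappa=\max\{1,q\},\qquad \hat\nu_j=\nu_j^{-1/q},\qquad \varphi_i=\hat\nu[i,N],$$
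where $\hat\nu[i,j]=\sum_{k=i}^j\hat\nu_k$, and likewise for $\mu$. With $f_{N+1}=0$, the principal eigenvalue in the ND-case is
$$\lambda_p=\inf\frac{D_p(f)}{\mu(|f|^p)},\qquad D_p(f)=\sum_{k\in E}\nu_k|f_k-f_{k+1}|^p,$$
the infimum being over finitely supported $f\ne0$. We assume $\lambda_p>0$, which is automatic for $N<\infty$. For $f\ge0$ define
$$Gf(j)=\Big(\sum_{k\le j}\mu_kf_k^q\Big)^{1/q},\qquad Tf(i)=\sum_{j\ge i}\hat\nu_jGf(j).$$
For $f>0$ let $I\!I(f)=(Tf/f)^q$. The procedure is the inverse iteration $f^{(n)}=T^{n-1}f$, with outputs
$$\delta_n(f)=\sup_iI\!I_i(f^{(n)}),\qquad \delta_n'(f)=\inf_iI\!I_i(f^{(n)}),\qquad \bar\delta_n(f)=\frac{\mu\big((f^{(n)})^p\big)}{D_p(f^{(n)})}.$$
The theorem of [12] states that for $N<\infty$ and every $f>0$, all three sequences tend monotonically to $1/\lambda_p$.

Our results are governed by one number. Put
$$S=\sum_{j\in E}\hat\nu_j\,\mu[0,j]^{1/q},\qquad S^*=\sum_{k\in E}\mu_k\varphi_k^q,\qquad \tau=\begin{cases}\lambda_p^{1/q}S,&p\ge2,\\ \lambda_pS^*,&p\le2.\end{cases}$$
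For $p=2$ the series agree, and $\tau$ is the trace of $T$ divided by its spectral radius. Write $\mathbf 1$ for the constant function. We compare the two initials $\mathbf 1$ and $\varphi$ with all initials by means of
$$R_n=\big(\lambda_p\max\{\delta_n(\mathbf 1),\delta_n(\varphi)\}\big)^{1/\kappa},\qquad W_n=\sup_{f>0}\big(\lambda_p\delta_{n+1}(f)\big)^{1/\kappa}.$$

**Theorem 1** *Let $N<\infty$. For all weights and all $n,m\ge1$, the following hold.*

(1) $\displaystyle\max\Big\{1,\frac\tau n\Big\}\le R_n\le1+\frac{\tau-1}n$. *The lower bound $\tau/n$ comes from the initial $\mathbf 1$ if $p\ge2$, and from $\varphi$ if $p\le2$.*

(2) $R_n\le W_n\le2R_n$, *and* $\displaystyle W_{n+m}\le\Big(1+\frac{14}m\Big)R_n$.

Thus $\mathbf 1$ and $\varphi$ are essentially the worst initials. For every choice of weights, the least $n$ with $W_n\le2$ lies between $\tau/2$ and $3\tau+29$. Optimizing over the weights gives the next result.

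**Theorem 2** *Let $N<\infty$ and $n\ge1$. Taking suprema and infima over all weights on $\{0,\dots,N\}$, we have*

(1) $\displaystyle\sup R_n=1+\frac Nn$;

(2) $\displaystyle1+\frac Nn\le\sup W_n\le1+\frac Nn\Big(1+\frac{200}{\sqrt{\min\{n,N\}}}\Big)$;

(3) $\inf\lambda_p\delta_n'(\mathbf 1)=\inf\lambda_p\bar\delta_n(\mathbf 1)=0$.

In particular, for fixed $\varepsilon>0$ and $N\to\infty$, the number of steps needed to guarantee $\lambda_p\delta_n\le1+\varepsilon$ for all weights and initials is asymptotic to $N/((1+\varepsilon)^{1/\kappa}-1)$.

On the half-line, call $f>0$ *admissible* if all its iterates are finite.

**Theorem 3** *Let $N=\infty$ and $\lambda_p>0$.*

(1) *We have $\delta_n(f)\to1/\lambda_p$ for every admissible $f$ if and only if $\tau<\infty$. In that case, for all admissible $f$ and $n,m\ge1$,*
$$1\le\big(\lambda_p\delta_{n+m+1}(f)\big)^{1/\kappa}\le\Big(1+\frac{\tau-1}n\Big)\Big(1+\frac{14}m\Big).$$
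*If $\tau=\infty$, then for every $c>1/\lambda_p$ there is a bounded admissible $f$ with $\delta_n(f)=c$ for all $n$.*

(2) *We have $\delta_n'(f)\to1/\lambda_p$ for every admissible $f$ if and only if*
$$\sup_i\mu[0,i]\,\varphi_i^{\,s}<\infty\quad\text{for some }s<p-1.\tag{P}$$
*In that case $\tau<\infty$, and both sequences converge geometrically.*

Convergence of nonlinear inverse iteration on bounded domains is studied in [1, 8]. Geometric rates that depend on the matrix are given for the nonlinear power method in [7]. We know of no earlier rate for $p\neq2$ that is uniform in both the weights and the initial.

For $p=2$ and $N<\infty$, the numbers $n!\,T^n\mathbf 1(0)$ are the moments of a sum of independent exponential variables [9]. Theorem 1 (1) then follows from identities for symmetric functions, so our contribution there is the nonlinear case. For $p=2$ and $N=\infty$, the condition $S<\infty$ is van Doorn's criterion for a unique quasi-stationary distribution [6]; see also [13]. Our counterexample for $S=\infty$ is the nonlinear form of his family of solutions. Pairs of series like $S,S^*$ are known from half-linear difference equations [3].

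The proofs borrow three ideas: counting sign changes along a nonlinear iteration, as in [2]; reduction to two-point data, in the manner of the Markov–Krein theory [10]; and the form of the Li–Yau inequality [11].

Two questions are not settled here. For $p\ne2$, we do not know whether $\sup W_n$ equals $1+N/n$ exactly. Also, [12] asks whether $\delta_n\to1/\lambda_p$ on the half-line for the particular initial $\varphi^{q/p}$. Theorem 3 answers this only when $\tau<\infty$.

## 2 Examples

The first example belongs to the geometric family of [5, Example 2.6], which turns out to be extremal.

**Example 4** Let $N<\infty$ and $\mu_k=\nu_k=r^k$. As $r\to\infty$,
$$Tf(i)=\sum_{j\ge i}\Big(\sum_{k\le j}r^{k-j}f_k^q\Big)^{1/q}\longrightarrow\sum_{j\ge i}f_j$$
locally uniformly in $f$. Hence $T^n\mathbf 1(0)\to\binom{N+n}n$.

The indicator of $\{0\}$ gives $\lambda_p\le1$. The function $f_k=\varepsilon^k$ in (F1) below gives $\liminf\lambda_p\ge(1-\varepsilon)^q$ for every $\varepsilon\in(0,1)$. So $\lambda_p\to1$. The supremum defining $\delta_n(\mathbf 1)$ is attained at $0$ by (2) below, and therefore
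$$\lambda_p\delta_n(\mathbf 1)\longrightarrow(1+N/n)^q.$$

**Example 5** In Example 4, replace $\nu_N$ by $Mr^N$. We still have $\lambda_p\le1$. As $r\to\infty$, the iterates of $f=\mathbf 1$ have positive limits, and $I\!I_N(f^{(n)})\to1/M$. Dividing its numerator and denominator by $r^N$ shows that $\bar\delta_n(\mathbf 1)\to1/M$ as well. Since $M$ is arbitrary, this proves Theorem 2 (3).

**Example 6** Let $N=\infty$, $\nu_k=2^{qk}$ and $\mu_k=2^{qk}(k+1)^{-\gamma}$ with $\gamma>0$. Then
$$\mu[0,k]\varphi_k^q\asymp(k+1)^{-\gamma}\to0,$$
which is the usual condition for compactness in the Hardy inequality. Nevertheless, $\tau<\infty$ only for $\gamma>\kappa$, and (P) always fails. So $\delta_n$ converges to $1/\lambda_p$ from every admissible initial exactly when $\gamma>\max\{1,p-1\}$, and $\delta_n'$ does so for no $\gamma$.

## 3 Proofs of the main results

We use two facts from [5, Theorems 2.1 and 2.3, Propositions 3.1 and 3.2].

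**(F1)** For $f>0$ we have $1/\lambda_p\le\sup I\!I(f)$. If $N<\infty$, then also $\min I\!I(f)\le1/\lambda_p$, and some $g>0$ has $I\!I(g)\equiv1/\lambda_p$.

**(F2)** Let $\sigma_p=\sup_i\mu[0,i]\varphi_i^q$. Then $\lambda_p\le1/\sigma_p$, and $\lambda_p>0$ if and only if $\sigma_p<\infty$.

A change of variable makes the iteration subadditive. Let $\ell=\max\{1,1/q\}$, so that $q=\kappa/\ell$, and define
$$Ax(j)=\Big(\sum_{k\le j}\mu_kx_k^\kappa\Big)^{1/\kappa},\qquad By(i)=\Big(\sum_{j\ge i}\hat\nu_jy_j^\ell\Big)^{1/\ell},\qquad K=BA.$$
If $x=f^{1/\ell}$, then
$$Kx=(Tf)^{1/\ell},\qquad I\!I(f)=(Kx/x)^\kappa.\tag{1}$$
The map $K$ is monotone and positively homogeneous. It is subadditive by Minkowski's inequality, since $\kappa,\ell\ge1$.

Multiplying $\mu$ or $\nu$ by a constant changes none of $\tau$, $R_n$, $W_n$. Until the proof of Theorem 3 we take $N<\infty$, unless stated otherwise. Let $e_k$ be the indicator of $\{k\}$. Then $Ke_N$ is constant, and $Ke_0$ is proportional to $\varphi^{1/\ell}$.

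Call $z$ *unimodal* if $z_j\ge\min\{z_i,z_k\}$ whenever $i<j<k$.

**Lemma 7** *Let $x,y\ge0$ be nonzero, with $y$ supported in $\{0,N\}$, and let $n\ge1$. Then $K^nx/K^ny$ is unimodal. It is nondecreasing if $y$ is supported at $0$, and nonincreasing if $y$ is supported at $N$.*

**Proof.** Consider the patterns $(+,-)$, $(-,+)$ and $(+,-,+)$ of strict signs at increasing indices. If the partial sums or the tail sums of a sequence show one of them, then so does the sequence: take differences of the sums at those indices.

For $u,v\ge0$, the function $Au-Av$ has the signs of the partial sums of $\mu(u^\kappa-v^\kappa)$. Similarly, $Bu-Bv$ has the signs of the tail sums of $\hat\nu(u^\ell-v^\ell)$. Hence, for $c>0$, each such pattern of $K^nx-cK^ny$ is also a pattern of $x-cy$.

But $x-cy$ can be negative only on the support of $y$. This excludes $(+,-,+)$ in general, $(+,-)$ if the support is $\{0\}$, and $(-,+)$ if it is $\{N\}$. As $c$ is arbitrary, the lemma follows. ∎

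Taking $x=Ky$ with $y=e_N$ or $y=e_0$, we obtain
$$I\!I(T^{n-1}\mathbf 1)\text{ is nonincreasing},\qquad I\!I(T^{n-1}\varphi)\text{ is nondecreasing}.\tag{2}$$

The two initials are exchanged by a duality. Define a dual problem, marked by tildes, by
$$\tilde q=1/q,\qquad \tilde\mu_i=\hat\nu_{N-i},\qquad \hat{\tilde\nu}_i=\mu_{N-i}.$$

**Lemma 8** *We have $\tilde\tau=\tau$ and $\big(\lambda_p\delta_n(\varphi)\big)^{1/\kappa}=\big(\tilde\lambda\,\tilde\delta_n(\mathbf 1)\big)^{1/\tilde\kappa}$.*

**Proof.** For $f\ge0$ put $\tilde f_i=Gf(N-i)^q$. Then $\tilde G\tilde f(j)=Tf(N-j)^q$, and so $\tilde T\tilde f=\widetilde{Tf}$. Applying this to the eigenfunction and using (F1) gives $\tilde\lambda=\lambda_p^{1/q}$. The duality exchanges $S$ and $S^*$, so $\tilde\tau=\tau$.

For $f=\mu_0^{-1/q}e_0$ we have $\tilde f=\mathbf 1$ and $Tf=\varphi$. Therefore
$$\tilde T^n\mathbf 1(0)=\big(T^n\varphi(N)/\hat\nu_N\big)^q,\qquad n\ge0.$$
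By (2), $\tilde\delta_n(\mathbf 1)^{q}=\delta_n(\varphi)$. It remains to note that $\tilde\kappa=\kappa/q$. ∎

The lower bound in Theorem 1 rests on the following product inequality.

**Lemma 9** *Let $N\le\infty$, $S<\infty$ and $t_n=T^n\mathbf 1$. Then $nt_n\ge t_1t_{n-1}$ for $n\ge1$. In particular, $\delta_n(\mathbf 1)\ge(S/n)^q$ and $t_n\ge t_1^n/n!$.*

**Proof.** The case $n=1$ is trivial. Each $t_n$ is nonincreasing, so the induction hypothesis gives
$$Gt_n(j)\ge t_n(j)\,G\mathbf 1(j),\qquad n\,Gt_n(j)\ge t_1(j)\,Gt_{n-1}(j).$$
Add these and multiply by $\hat\nu_j$. With $\nabla t(j)=t(j)-t(j+1)$, we get
$$(n+1)\nabla t_{n+1}\ge t_n\nabla t_1+t_1\nabla t_n\ge\nabla(t_1t_n).$$
Summing over $j\ge i$ completes the induction. Finally, $t_1(0)=S$. ∎

The upper bound is proved by carrying a correction term through the iteration.

**Proposition 10** $\big(\lambda_p\delta_n(\mathbf 1)\big)^{1/\kappa}\le1+(\tau-1)/n$.

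**Proof.** Normalize $\lambda_p=1$. Let $g=Tg>0$ and $h=g^{1/\ell}$, so that $Kh=h$. Set
$$u^n=K^n\mathbf 1/h,\qquad w^n=AK^n\mathbf 1/Ah.$$
The definitions of $A$ and $B$ give
$$(w_j^n)^\kappa=b_j(u_j^n)^\kappa+(1-b_j)(w_{j-1}^n)^\kappa,\tag{3}$$
$$(u_j^{n+1})^\ell=a_j(w_j^n)^\ell+(1-a_j)(u_{j+1}^{n+1})^\ell.\tag{4}$$
Here $b_j=\mu_jh_j^\kappa/Ah(j)^\kappa$ and $a_j=\hat\nu_jAh(j)^\ell/h_j^\ell$ lie in $(0,1]$, and $b_0=a_N=1$. Define
$$\Psi_i^n=\sum_{j<i}w_j^n\Big(\frac1{u_j^n}-\frac1{u_{j+1}^n}\Big).$$
We prove by induction on $n\ge1$ that
$$n\,\frac{u_i^n}{u_i^{n-1}}\le\tau+n-1-\Psi_i^{n-1},\qquad i\in E.\tag{5}$$
By (1) and (2), the case $i=0$ is the proposition.

(a) *The case $n=1$.* We need $K\mathbf 1(i)+\Psi_i^0\le\tau$, where
$$\Psi_i^0=\sum_{j<i}\frac{A\mathbf 1(j)}{Ah(j)}(h_j-h_{j+1}).$$
If $q\ge1$, then $h_j-h_{j+1}=\hat\nu_jAh(j)$. Hence $K\mathbf 1(i)+\Psi_i^0=S=\tau$.

If $q<1$, put $t=g_{j+1}/Gg(j)$. Since $Gg$ is increasing, $t\ge\varphi_{j+1}$. By concavity,
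$$\frac{h_j-h_{j+1}}{Ah(j)}=(\hat\nu_j+t)^q-t^q\le\varphi_j^q-\varphi_{j+1}^q.$$
As $A\mathbf 1(j)=\mu[0,j]$, this gives $\Psi_i^0\le\sum_{k<i}\mu_k(\varphi_k^q-\varphi_i^q)$. By subadditivity,
$$K\mathbf 1(i)\le\sum_kKe_k(i)=\sum_k\mu_k\varphi_{\max\{i,k\}}^q.$$
The two bounds add up to $S^*=\tau$.

(b) *We have $\Psi^n\le\Psi^{n-1}$.* By (2), $u^n/u^{n-1}$ is nonincreasing. Hence
$$\frac{w_j^n}{w_j^{n-1}}\ge\frac{u_j^n}{u_j^{n-1}}\ge\frac{u_{j+1}^n}{u_{j+1}^{n-1}}.$$
So $\omega_j=w_j^n/u_j^n$ and $\xi_j=w_{j-1}^n/u_j^n$ are both nondecreasing in $n$. Since $\omega_0=1$,
$$\Psi_i^n=1-\omega_i+\sum_{j=1}^i(\omega_j-\xi_j).$$
By (3), $\omega_j=(b_j+(1-b_j)\xi_j^\kappa)^{1/\kappa}$. This is a $1$-Lipschitz function of $\xi_j$, because $\kappa\ge1$. Thus $\omega_j-\xi_j$ is nonincreasing in $n$, which proves (b).

Now assume (5) for $n$. Write $u,w$ for $u^n,w^n$, write $u^\pm$ for $u^{n\pm1}$, and write $w^-$ for $w^{n-1}$. Put
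$$c_j=\tau+n-\Psi_j^n,\qquad d_j=c_j-w_j/u_j.$$
Then
$$d_j=c_{j+1}-w_j/u_{j+1}\qquad(j<N).\tag{6}$$
By (5) and (b),
$$n\,u_j/u_j^-\le c_j-1.\tag{7}$$
We must show that $(n+1)u_j^+\le c_ju_j$.

(c) *We have $n\,w_j/w_j^-\le d_j$.* For $j=0$ this is (7). Let $j\ge1$, assume the claim for $j-1$, and set $H(y)=(n/y+1/u_j)^{-1}$. By (7) and (6),
$$u_j\le c_jH(u_j^-),\qquad w_{j-1}\le c_jH(w_{j-1}^-).$$
The function $z\mapsto H(z^{1/\kappa})^\kappa$ is concave, since its derivative $n(n+z^{1/\kappa}/u_j)^{-\kappa-1}$ decreases. Applying (3) at steps $n$ and $n-1$ therefore gives $w_j\le c_jH(w_j^-)$. This is the claim for $j$.

(d) *We have $(n+1)u_j^+\le d_ju_j+w_j=c_ju_j$.* By (c), $d_j>0$ and
$$(n+1)w_j\le d_jw_j^-+w_j.$$
For $j=N$ this is the claim, because $u_N^+=w_N$ and $u_N=w_N^-$. If the claim holds for $j+1$, then by (6),
$$(n+1)u_{j+1}^+\le d_ju_{j+1}+w_j.$$
Take the power mean of the last two inequalities, with exponent $\ell$ and weights $a_j,1-a_j$. By (4) and Minkowski's inequality, $(n+1)u_j^+\le d_ju_j+w_j$. This proves (5) for $n+1$. ∎

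We turn to arbitrary initials. The first step reduces them to initials supported at the two ends.

**Lemma 11** *Let $x>0$, $n\ge1$ and $i\in E$. There is a nonzero $y\ge0$, supported in $\{0,N\}$, such that*
$$\frac{K^{n+1}x(i)}{K^nx(i)}\le\frac{K^{n+1}y(i)}{K^ny(i)}.$$

**Proof.** For $t\in[0,1]$, let $y_t$ be the multiple of $(1-t)e_0+te_N$ for which $z_t=K^nx/K^ny_t$ equals $1$ at $i$. Let $U$ be the set of $t$ such that $z_t>1$ somewhere to the left of $i$. Define $V$ in the same way for the right of $i$.

Both sets are open in $[0,1]$. By Lemma 7 they are disjoint, $0\notin U$ and $1\notin V$. By connectedness they do not cover $[0,1]$. So for some $t$ we have $K^nx\le K^ny_t$, with equality at $i$. Now apply $K$. ∎

For $p=2$, linearity now gives $W_n\le R_n$. For $p\ne2$ the two end masses interact, and the next proposition bounds the effect.

**Proposition 12** *Let $\lambda_p=1$, and let $y\ge0$ be nonzero and supported in $\{0,N\}$. Put $M_k=\max(K^{k+1}y/K^ky)$. Then $M_n\le2R_n$ and $M_{n+m}\le(1+14/m)R_n$.*

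**Proof.** Write $R=R_n$ and $y=\alpha e_0+\beta e_N$. If $\alpha\beta=0$, then $M_k\le R$ for $k\ge n$. So let $\alpha,\beta>0$, and for $k\ge n$ put
$$v^k=K^ky,\qquad X_1^k=K^k(\alpha e_0),\qquad X_2^k=K^k(\beta e_N),\qquad X_3^k=X_1^k+X_2^k.$$
Monotonicity, subadditivity and the definition of $R$ give
$$v^k\le X_3^k\le2v^k,\qquad KX_l^k\le X_l^{k+1}\le RX_l^k\quad(l=1,2,3).\tag{8}$$
Hence $M_n\le2R$. Also, $M_k$ is nonincreasing in $k$. By Lemma 7, $X_1^k/v^k$ is nonincreasing, $X_2^k/v^k$ is nondecreasing, and $v^{k+1}/v^k$ is unimodal.

(a) *An envelope.* Fix $c>R$ and define
$$D^k=(v^{k+1}-cv^k)_+,\qquad \Phi_l^k=\max\frac{D^k}{X_l^{k+1}},\qquad F^k=\min_{l=1,2,3}\frac{\Phi_l^kX_l^{k+1}}{v^{k+1}}.$$
Then $F^k\ge D^k/v^{k+1}$. Using this, and (8) for $l=3$, we find
$$(1-c/M_k)_+\le\max F^k\le2(1-c/M_k)_+.\tag{9}$$
Apply $K$ to the inequality $v^{k+1}\le cv^k+\Phi_l^kX_l^{k+1}$. Subadditivity and (8) give $\Phi_l^{k+1}\le\Phi_l^k$.

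(b) *We have $\max F^{k+1}\le(R/c)\max F^k$.* We may assume that $I=\{D^{k+1}>0\}$ is nonempty. By unimodality it is an interval. Let $i_1,i_2\in I$ be points where $\Phi_1^{k+1}$ and $\Phi_2^{k+1}$ are attained.

At $i_1$, the function $F^{k+1}$ equals its nonincreasing majorant $\Phi_1^{k+1}X_1^{k+2}/v^{k+2}$. So $F^{k+1}(i)\le F^{k+1}(i_1)$ for $i\ge i_1$. Likewise, $F^{k+1}(i)\le F^{k+1}(i_2)$ for $i\le i_2$. Therefore $F^{k+1}$ attains its maximum in $I$.

On $I$ we have $v^{k+2}>cv^{k+1}$. Together with (8) and $\Phi_l^{k+1}\le\Phi_l^k$, this gives $F^{k+1}\le(R/c)F^k$ on $I$, and (b) follows.

(c) *Choice of $c$.* Put $\eta_k=1-R/M_k$, so that $\eta_n\le1/2$, and write $R/c=1-\varepsilon$. By (9) and (b), for all $\varepsilon\in(0,1)$,
$$(\eta_{k+m}-\varepsilon)_+\le2(1-\varepsilon)^m(\eta_k-\varepsilon)_+.$$
Suppose that $\eta_k\le t$, where $0<t\le1/2$. Take $\varepsilon=t/2$ and $m=\lceil3/t\rceil\le7/(2t)$. Since $e^{-3/2}<1/4$, we get $\eta_{k+m}\le3t/4$.

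Let $t_j=\frac12(3/4)^j$ and $m_j=\sum_{l<j}\lceil3/t_l\rceil$. Then
$$\eta_{n+m_j}\le t_j,\qquad m_{j+1}\le\frac72\sum_{l\le j}\frac1{t_l}=\frac{14}{t_j}-21.$$
For $m_j\le m<m_{j+1}$ it follows that $\eta_{n+m}\le14/(m+21)$. Hence $M_{n+m}\le(1+14/(m+7))R$. ∎

**Proof of Theorem 1.** The bound $R_n\ge1$ is (F1). The rest of part (1) follows from Lemma 9 and Proposition 10, applied to the problem and, through Lemma 8, to its dual.

The upper bounds in part (2) follow from Lemma 11 and Proposition 12. Finally, let positive $f$ tend to $e_N$ or to $e_0$. Then $Tf$ tends to a positive multiple of $\mathbf 1$ or of $\varphi$. By continuity, $W_n\ge R_n$. ∎

**Proof of Theorem 2.** By (F2), each term of $S$ is at most $\lambda_p^{-1/q}$, and each term of $S^*$ is at most $\lambda_p^{-1}$. So $\tau\le N+1$ and $R_n\le1+N/n$.

Example 4 shows that this bound is sharp for $p\ge2$. For $p<2$, apply Lemma 8: up to a common factor, the dual weights of Example 4 are the same weights with $r^{1/q}$ in place of $r$. This proves part (1) and the lower bound in part (2).

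For the upper bound, note first that $W_1\le2(1+N)\le1+3N$. If $n\ge2$, let $k=\min\{n,N\}$ and $m=\lceil n/(2\sqrt k)\rceil\le2n/3$. Then
$$\frac n{n-m}\le1+\frac{4.5}{\sqrt k},\qquad \frac{14}m\le\frac{28}{\sqrt k}\min\Big\{1,\frac Nn\Big\}.$$
Insert these into $W_n\le(1+N/(n-m))(1+14/m)$. Part (3) was proved in Example 5. ∎

On the half-line, we need to know when a limit of $I\!I(f)$ at infinity survives the iteration.

**Lemma 13** *Let $N=\infty$, and let $f$ be admissible with $\mu(f^q)=\infty$. If $I\!I_i(f)\to c<\infty$ as $i\to\infty$, then $I\!I_i(Tf)\to c$.*

**Proof.** We have
$$\Big(\frac{GTf(j)}{Gf(j)}\Big)^q=\frac{\sum_{k\le j}\mu_kf_k^q\,I\!I_k(f)}{\sum_{k\le j}\mu_kf_k^q}.\tag{10}$$
This tends to $c$, because the denominator diverges. Moreover, $T^2f(i)/Tf(i)$ is a weighted average of $GTf(j)/Gf(j)$ over $j\ge i$. ∎

**Proof of Theorem 3.** By (F2), $\varphi_0<\infty$. An index $L$ will refer to the problem with weights restricted to $\{0,\dots,L\}$. By definition, $\lambda^{(L)}\ge\lambda_p$. We will often use the bound $Tf\ge\mu_0^{1/q}f_0\varphi$.

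(a) *The case $\tau<\infty$.* Put $\Lambda=\lambda_p^{-1/\kappa}$. Then $\Lambda\tau$ equals $S$ if $p\ge2$, and $S^*$ if $p\le2$. Truncation decreases both $\Lambda$ and $\Lambda\tau$. So Theorem 1 gives, for $x>0$,
$$K_L^{n+m+1}x\le\Big(1+\frac{14}m\Big)\Big(\frac{n-1}n\Lambda+\frac{\Lambda\tau}n\Big)K_L^{n+m}x.$$
Let $L\to\infty$ and use monotone convergence. Together with (F1), this gives the estimate in part (1).

(b) *The case $S=\infty$.* Let $c>1/\lambda_p$ and $z=c^{-1/q}$. Define
$$g_0=1,\qquad g_{j+1}=g_j-z\hat\nu_jGg(j).$$
If $g_{L+1}\le0$ for a first $L$, then $g\le zT_Lg$ on $\{0,\dots,L\}$. By (F1), this forces $1/\lambda^{(L)}\ge c>1/\lambda_p$, which is impossible. Thus $g$ is positive and decreasing, and
$$g=g_\infty+zTg,\qquad g_\infty=\lim_ig_i.$$
So far we have not used $S=\infty$. That assumption forces $g_\infty=0$. Then $I\!I(g)\equiv c$, and $\delta_n(g)=\delta_n'(g)=c$ for all $n$. This completes part (1) for $p\ge2$.

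(c) *The case $p<2$ and $S^*=\infty$.* Here $\kappa=1$. Given $c>1/\lambda_p$, construct $g$ as in (b) for some $c'\in(1/\lambda_p,c)$. Then $K(g^q)\le c'g^q$, and $\varphi^q\le Cg^q$ for some $C$. The sequence
$$x^0=0,\qquad x^{k+1}=\varphi^q+c^{-1}Kx^k$$
increases and is bounded by $Cg^q/(1-c'/c)$. Its limit satisfies $x=\varphi^q+c^{-1}Kx$. Thus $f=x^{1/q}$ is bounded, and
$$I\!I(f)=c\,(1-\varphi^q/x)\le c.$$
So $f$ is admissible, and $\delta_n(f)\le c$ for all $n$.

Each $f^{(n)}$ dominates a positive multiple of $\varphi$, so $\mu((f^{(n)})^q)=\infty$. In particular, $Tf/\varphi\ge Gf\to\infty$. Hence $x/\varphi^q\to\infty$ and $I\!I_i(f)\to c$. By Lemma 13, $\delta_n(f)=c$ for all $n$. Part (1) is proved.

(d) *Necessity of* (P). Suppose that (P) fails. If $S=\infty$, then (b) gives a counterexample. Otherwise $\mathbf 1$ is admissible; put $t_n=T^n\mathbf 1$.

If $\mu(t_n^q)<\infty$ for some $n\ge0$, then $t_{n+1}\le C\varphi$. By Lemma 9,
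$$\big(\varphi_i\,\mu[0,i]^{1/q}\big)^{n+1}\le t_1(i)^{n+1}\le(n+1)!\,C\varphi_i.$$
This is (P) with $s=qn/(n+1)$, a contradiction. So $\mu(t_n^q)=\infty$ for every $n$. Since $I\!I_i(\mathbf 1)=t_1(i)^q\to0$, Lemma 13 gives $\delta_n'(\mathbf 1)=0$ for all $n$.

(e) *Sufficiency of* (P). Increasing $s$ if necessary, write $s=q(1-\varepsilon)$, where $0<\varepsilon<1$ and $1/\varepsilon$ is not an integer. By (P), the set $\{k:2^{-l-1}<\varphi_k/\varphi_0\le2^{-l}\}$ has $\mu$-mass at most $C2^{ls}$. Summing over $l$ gives
$$G(\varphi^a)\le C_a\varphi^{a+\varepsilon-1}\quad(0\le a<1-\varepsilon),\qquad \mu(\varphi^{aq})<\infty\quad(a>1-\varepsilon).$$
In the first case,
$$T(\varphi^a)(i)\le C_a\int_0^{\varphi_i}t^{a+\varepsilon-1}\,dt=C_a'\varphi_i^{a+\varepsilon}.$$
Taking $a=0$ and $a=1$ shows that $S$ and $S^*$ are finite, so $\tau<\infty$. With $k=\lfloor1/\varepsilon\rfloor$, iteration gives $T^k\mathbf 1\le C\varphi^{k\varepsilon}$. As $k\varepsilon>1-\varepsilon$, we obtain $\mu((T^k\mathbf 1)^q)<\infty$.

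For every positive nonincreasing $y$,
$$T^ky\le y_0T^k\mathbf 1,\qquad T^ky(0)\ge y_0(\hat\nu_0\mu_0^{1/q})^k.$$
For admissible $f$, the iterates $f^{(n)}$ with $n\ge2$ are nonincreasing. So there is $\theta\in(0,1)$, depending only on $p$ and the weights, such that
$$\mu_0(f_0^{(n)})^q\ge\theta\,\mu\big((f^{(n)})^q\big),\qquad n\ge k+2.$$
Thus each average (10), formed with $f^{(n)}$, gives weight at least $\theta$ to the site $0$. All these averages, and hence all values of $I\!I(f^{(n+1)})$, lie between
$$\theta I\!I_0(f^{(n)})+(1-\theta)\delta_n'\quad\text{and}\quad\theta I\!I_0(f^{(n)})+(1-\theta)\delta_n.$$
Consequently,
$$\delta_{n+1}-\delta_{n+1}'\le(1-\theta)(\delta_n-\delta_n').$$
By (a), $\delta_n$ is finite for $n\ge3$ and decreases to $1/\lambda_p$. Since $\delta_n'$ is nondecreasing, both sequences converge geometrically to $1/\lambda_p$. ∎

## 4 The dual boundary condition (DN-case)

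Let $E=\{1,\dots,N\}$ with $2\le N<\infty$, with the Dirichlet condition at $0$ and reflection at $N$. The iteration is now
$$Tf(i)=\sum_{j=1}^i\hat\nu_j\Big(\sum_{k=j}^N\mu_kf_k^q\Big)^{1/q}.$$
Define $\tau$, $R_n$ and $W_n$ as before, with
$$\varphi_i=\hat\nu[1,i],\qquad S=\sum_{j=1}^N\hat\nu_j\,\mu[j,N]^{1/q},\qquad S^*=\sum_{k=1}^N\mu_k\varphi_k^q.$$

**Theorem 14** *In the DN-case with $2\le N<\infty$, Theorem 1 holds as stated, and Theorem 2 holds with $N-1$ in place of $N$.*

**Proof.** The reflection $k\mapsto N-k$ turns this problem into the ND-problem on $\{0,\dots,N-1\}$ and preserves all the quantities involved. ∎

The DN-case on the half-line is not a reflection of the ND-case, and we do not treat it here.
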